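# Polynomial-Time Inference for Unknown Objects with Log-Concave Count Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of radar blips, or of draws from an urn, must explain anonymous observations by objects whose number is unknown. Contingent Bayesian networks give such models a semantics and a convergent sampler, but that sampler may need exponentially many samples. This paper proves polynomial bounds for models in which finitely many independent sources each emit an unknown number of conditionally independent reports. If each number has a log-concave prior, approximate inference takes randomized polynomial time for every sensor model and every evidence list. Ordinary Gibbs sampling suffices when each source's reinforcement weights are positive and vary by at most a polynomial factor. Among power-law reinforcement rules the boundary is exact: sampling is polynomial up to linear reinforcement and NP-hard beyond it. We also find a sharp threshold for the balls-and-urn model with a Poisson($\lambda$) number of balls, equally likely colors, and a fixed mean $\mu>1$ of balls per color. For worst-case sensors and evidence, posterior sampling passes from polynomial to NP-hard at $\lambda/\ln\ln\lambda$ draws.

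## 1 Introduction

A sensor rarely says which object produced a reading, or how many objects there are. Milch et al. [11] showed how to describe both uncertainties with an infinite *contingent Bayesian network* (CBN), and how to draw a weighted sample from it in finite time. They noted that their algorithm is too slow for most applications, and named an efficient Markov chain sampler as the next goal. Two examples show what is being asked.

**Example 1.** *Aircraft fall into $C$ classes, by location and type. The number in each class is unknown and has no upper bound. Each aircraft produces one blip, whose distribution depends on its class. Given $K$ unlabeled blips, we want the posterior over the class of each blip and the size of each class.*

With independent Poisson priors on the class sizes, the blips can be classified independently. With known class sizes, the likelihood is a matrix permanent, and blips *compete* for places in a class. With geometric priors they *attract*: assigning one blip to a class makes that class more plausible for the others. The last two cases have been treated by unrelated methods, matching chains [9] and continuous log-concave sampling [16]. Neither method covers a model that mixes the two kinds of prior.

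**Example 2** (after [11]). *An urn holds a Poisson number of balls, colored independently. We make $K$ draws with replacement and see each drawn ball only through a noisy color sensor. We want to infer how many balls there are and which draws produced the same ball.*

With two colors, one can enumerate the plausible color counts. With many colors, the enumeration is exponential.

We show that one property of the prior gives efficient inference in such problems, whatever the sensor: the number of reports from each source should be *log-concave*. Sec. 2 defines the models, which have $C$ independent sources. Sec. 3 bounds the relaxation time of Gibbs sampling by $K^3CR^2$ for positive log-concave priors, where $R$ measures the range of the sampler's reinforcement weights. Sec. 4 removes positivity and the dependence on $R$, using a different algorithm. Sec. 5 shows that every superlinear power-law reinforcement makes sampling NP-hard. Sec. 6 locates the worst-case computational threshold of Example 2 when the colors are equally likely and have a fixed mean $\mu>1$ of balls each.

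## 2 Source models

**Definition 1.** *A* source model *has sources $c\in\{1,\dots,C\}$, each with a count prior $a_c$ on $\{0,1,2,\dots\}$ and a sensor distribution $s(\cdot\mid c)$. Independently of the others, source $c$ draws a count from $a_c$ and emits that many independent reports from $s(\cdot\mid c)$. The evidence is the list of all reports, in uniformly random order.*

A source model is a structurally well-defined CBN in the sense of [11]. It has a variable for the $i$th potential report of each source, for every $i\ge1$. The edge from that variable to the $k$th list entry is active when the shuffle puts the report in position $k$.

Fix evidence $y=(y_1,\dots,y_K)$ of positive probability, with $K\geq1$, and put $\ell_k(c)=s(y_k\mid c)$. An *association* $x=(x_1,\dots,x_K)$ names the source of each report. Write $n_c$ for the number of reports it assigns to $c$. Then

$$P(x,y)=\frac1{K!}\prod_{k=1}^K\ell_k(x_k)\prod_{c=1}^C n_c!\,a_c(n_c).\tag{1}$$

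We write $\pi(x)=P(x\mid y)$.

**Definition 2.** *A nonnegative sequence $a$ is* log-concave *if its support is an interval and $a(n)^2\ge a(n-1)a(n+1)$ for all $n\geq1$.*

Point masses and Poisson, binomial, geometric and discrete uniform distributions are log-concave. So are negative binomial distributions of shape at least 1.

When $a_c(0),\dots,a_c(K)$ are positive, define the *reinforcement weights* and their *range* by

$$r_c(n)=\frac{(n+1)\,a_c(n+1)}{a_c(n)}\quad(0\le n<K),\qquad R=\max_c\frac{\max_n r_c(n)}{\min_n r_c(n)}.$$

Log-concavity says that $r_c(n)/(n+1)$ is nonincreasing. Thus reinforcement may fall at any rate, but may grow at most linearly.

## 3 Gibbs sampling

A step of the Gibbs sampler picks a report $k$ uniformly. It reassigns the report to source $c$ with probability proportional to $\ell_k(c)\,r_c(n)$, where $n$ is the number of other reports assigned to $c$.

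**Theorem 1.** *Suppose every $a_c$ is log-concave and positive on $\{0,\dots,K\}$. For every sensor model and every evidence list of positive probability, the Gibbs sampler has spectral gap at least $1/(K^3CR^2)$. If the $x_k$ are initialized independently with probabilities proportional to $\ell_k(c)\min_n r_c(n)$, the sampler is within total variation distance $\varepsilon$ of $\pi$ after*
$$K^3CR^2\,\bigl(K\ln R+\ln(1/\varepsilon)\bigr)$$
*steps.*

For instance, Dirichlet$(\alpha_1,\dots,\alpha_C)$ mixing proportions correspond to $r_c(n)=n+\alpha_c$. If all $\alpha_c\ge1$, the theorem applies with $R\le K$. So collapsed Gibbs sampling mixes in polynomial time for such a mixture with any known components.

We begin by normalizing. Multiplying $r_c$ by a constant and dividing every $\ell_k(c)$ by it changes neither $\pi$ nor the sampler. The same is true of rescaling a single $\ell_k$. We may therefore assume

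$$1\le r_c(n)\le R,\qquad \sum_c\ell_k(c)=1 .$$

Set $r_c(n)=r_c(K-1)$ for $n\ge K$, which keeps $r_c(n)/(n+1)$ nonincreasing. For a finite list $U$ of sources in which $c$ appears $n_c$ times, let

$$w(U)=\prod_c\prod_{j<n_c}r_c(j).$$

Then $\pi(x)=w(x)\prod_k\ell_k(x_k)/Z$ for a normalizing constant $Z$.

### 3.1 An inequality that survives marginalization

Let $F$ be a positive function on finite lists of sources that ignores their order. Write $U+c$ for $U$ with $c$ appended, and $U-s$ for $U$ with entry $s$ deleted. Put $F^c(U)=F(U+c)$ and $F^{ab}(U)=F(U+a+b)$. For a list $U$ of length $m$ and a real vector $u=(u_0,\dots,u_m)$, define

$$L(F,U,u)=u_0F(U)+\sum_{s}u_sF(U-s),$$

$$Q(F,U,u)=u_0^2F(U)+2u_0\sum_su_sF(U-s)+\sum_{s\ne t}u_su_tF(U-s-t).$$

Here $s,t$ range over the positions $1,\dots,m$, and the last sum is over ordered pairs. Both expressions are linear in $F$. Appending an entry $c$ with coefficient $v$ gives

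$$L(F,U+c,(u,v))=L(F^c,U,u)+vF(U),\tag{2}$$

$$Q(F,U+c,(u,v))=Q(F^c,U,u)+2vL(F,U,u).\tag{3}$$

**Definition 3.** *$F$ is* admissible *if $L(F,U,u)=0$ implies $Q(F,U,u)\le0$, for all $U$ and $u$.*

**Lemma 1.** *The function $w$ is admissible. If $F$ is admissible and $p$ is a distribution on sources, then $\sum_cp_cF^c$ is admissible.*

*Proof.* Put $v_s=u_sw(U-s)/w(U)$. Let $I_c$ be the set of the $n_c$ positions holding $c$, and let $S_c=\sum_{s\in I_c}v_s$. Then

$$\frac{Q(w,U,u)}{w(U)}=u_0^2+2u_0\sum_cS_c+\sum_{c\ne c'}S_cS_{c'}+\sum_{c:\,n_c\ge2}\frac{r_c(n_c-1)}{r_c(n_c-2)}\Bigl(S_c^2-\sum_{s\in I_c}v_s^2\Bigr).$$

By log-concavity, the ratio in the last sum is at most $n_c/(n_c-1)$. By Cauchy–Schwarz, the bracket is at most $(1-1/n_c)S_c^2$. The whole expression is therefore at most $(u_0+\sum_cS_c)^2=(L(w,U,u)/w(U))^2$. This proves the first claim.

For the second, suppose $\sum_cp_cL(F^c,U,u)=0$. Set $v_c=-L(F^c,U,u)/F(U)$, so that $\sum_cp_cv_c=0$. By (2), (3) and admissibility of $F$,
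$$Q(F^c,U,u)+2v_cL(F,U,u)\le0\quad\text{for every }c.$$
Averaging over $p$ cancels the second term. ∎

**Lemma 2.** *If $F$ is admissible, then for all $U$, $u$ and sources $a,b$,*
$$Q(F^{ab},U,u)\le\frac{2\,L(F^a,U,u)\,L(F^b,U,u)}{F(U)}.$$

*Proof.* Write $g_c=L(F^c,U,u)$ and $z=F(U)$, and let $\Delta=Q(F^{ab},U,u)-2g_ag_b/z$. Equations (2) and (3) give
$$Q(F,U+a+b,(u,v,v'))=\Delta+2z\,(v+g_a/z)(v'+g_b/z).$$
Hence at the vector $t\,(u,-g_a/z,-g_b/z)+t'(0,1,1)$ this quadratic form equals $t^2\Delta+2zt'^2$. Some $(t,t')\ne(0,0)$ makes the linear form $L(F,U+a+b,\cdot)$ vanish at that vector. For this pair $t^2\Delta+2zt'^2\le0$, which forces $\Delta\le0$. ∎

### 3.2 Proof of Theorem 1

Let $\mathbb E$ denote expectation when the $x_k$ are *independent* with distributions $\ell_k$, and let $\mathbb E_\pi$ denote posterior expectation. Thus $Z\,\mathbb E_\pi f=\mathbb E[wf]$. Put
$$F_k(U)=\mathbb E\,w(U+x_{k+1}+\dots+x_K).$$
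We have $F_K=w$ and $F_{k-1}=\sum_c\ell_k(c)F_k^c$. By Lemma 1, every $F_k$ is admissible.

Fix a function $f$ and an index $i$, and let
$$\varphi=\mathbb E_\pi[f\mid x_{\le i}]-\mathbb E_\pi[f\mid x_{<i}],\qquad\sigma_i^2=\mathbb E_\pi\varphi^2 .$$
We will write $\varphi=\sum_{k\ge i}\psi_k$, where $\psi_k$ is small and has mean zero under a Gibbs update of report $k$.

**Step 1: the decomposition.** Define random coefficients by $u_0=-\varphi$, $u_s=0$ for $1\le s<i$, and
$$u_i=\varphi\,F_i(x_{\le i})/F_i(x_{<i}).$$
For $k>i$, define recursively
$$g_{k,c}=L(F_k^c,x_{<k},u),\qquad u_k=-g_{k,x_k}/F_k(x_{<k}).$$
In such expressions $u$ is truncated to match the length of the list. For $k\geq i$, the coefficient $u_k$ depends only on $x_{\le k}$. We claim that

$$L(F_k,x_{\le k},u)=0\quad\text{and}\quad\mathbb E[u_k\mid x_{<k}]=0\qquad(k\ge i).\tag{4}$$

For $k=i$, the first identity is the definition of $u_i$, and the second restates $\mathbb E_\pi[\varphi\mid x_{<i}]=0$. For $k>i$, the first follows from (2), and the second from

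$$\sum_c\ell_k(c)\,g_{k,c}=L(F_{k-1},x_{<k},u)=0.\tag{5}$$

Let $\psi_k=u_k\,w(x-k)/w(x)$. The first identity in (4), at $k=K$, says that $\varphi=\sum_{k\ge i}\psi_k$. Given all other coordinates $x_{-k}$, the posterior of $x_k$ is proportional to $\ell_k(x_k)w(x)$. So the second identity gives $\mathbb E_\pi[\psi_k\mid x_{-k}]=0$.

**Step 2: the size of $\psi_k$.** Since $w(x-k)\le w(x)$,

$$Z\,\mathbb E_\pi\psi_k^2\le\mathbb E[u_k^2\,w(x-k)]=\mathbb E[u_k^2\,F_k(x_{<k})].\tag{6}$$

For $k=i$, the right side is at most $R\,\mathbb E[\varphi^2F_i(x_{\le i})]=RZ\sigma_i^2$. For $k>i$, it equals $\sum_a\ell_k(a)G_{aa}$, where
$$G_{ab}=\mathbb E\bigl[g_{k,a}\,g_{k,b}/F_k(x_{<k})\bigr].$$

We bound the entries of $G$ from below. Fix $k>i$ and sources $a,b$. For $i\le j<k$, put
$$H_j(U)=\mathbb E\,w\Bigl(U+a+b+\sum_{t>j,\ t\ne k}x_t\Bigr),\qquad Q_j=Q(H_j,x_{\le j},u).$$
For $i<j<k$ we have $H_{j-1}=\sum_c\ell_j(c)H_j^c$. Equations (3) and (4) then give $\mathbb E[Q_j\mid x_{<j}]=Q_{j-1}$. Also $H_{k-1}=F_k^{ab}$. By Lemma 2,
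$$2G_{ab}\ge\mathbb E\,Q_{k-1}=\mathbb E\,Q_i.$$
Appending an entry multiplies $w$ by a factor in $[1,R]$, so $H_i\le R^2F_i$. Hence
$$Q_i=\varphi^2H_i(x_{\le i})-2\varphi u_iH_i(x_{<i})\ge-2R^2\varphi^2F_i(x_{\le i}).$$
It follows that $G_{ab}\ge-R^2Z\sigma_i^2$.

By (5), $\sum_b\ell_k(b)G_{ab}=0$. The lower bound off the diagonal therefore gives an upper bound on it:
$$\ell_k(a)G_{aa}=-\sum_{b\ne a}\ell_k(b)G_{ab}\le R^2Z\sigma_i^2 .$$
Summing over $a$ in (6), we obtain $\mathbb E_\pi\psi_k^2\le CR^2\sigma_i^2$ for every $k\ge i$.

**Step 3: the gap.** Let $\mathcal D(f)=\sum_k\mathbb E_\pi\mathrm{Var}_\pi(f\mid x_{-k})$. By Steps 1 and 2 and Cauchy–Schwarz,
$$\sigma_i^2=\mathbb E_\pi[f\varphi]=\sum_{k\ge i}\mathbb E_\pi\bigl[(f-\mathbb E_\pi[f\mid x_{-k}])\,\psi_k\bigr]\le\sqrt{\mathcal D(f)\,KCR^2}\;\sigma_i .$$
Thus $\mathrm{Var}_\pi f=\sum_i\sigma_i^2\le K^2CR^2\,\mathcal D(f)$. The Dirichlet form of the sampler is $\mathcal D(f)/K$, which gives the stated gap.

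The transition operator is an average of orthogonal projections, so it has no negative eigenvalues. The initial distribution has density $Z/w\le R^K$ with respect to $\pi$. After $t$ steps the total variation distance is therefore at most $R^{K/2}\exp(-t/(K^3CR^2))$. ∎

## 4 Arbitrary log-concave priors

Hard constraints on the counts can freeze the Gibbs sampler. They do not make inference hard.

**Theorem 2.** *Suppose the numbers $\ell_k(c)$ and the log-concave sequences $a_c(0),\dots,a_c(K)$ are given as nonnegative rationals. In time polynomial in the input length and $1/\varepsilon$, a randomized algorithm can sample within total variation distance $\varepsilon$ of $\pi$. In the same time it can estimate $P(y)$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.*

The proof does not use normalization of the $a_c$. We assume $K,C\ge2$, the other cases being trivial.

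We run a chain on count vectors $n\in\mathbb N^C$ with $|n|=K$. Let $\mathrm{per}(n)$ be the permanent of the $K\times K$ matrix that has $n_c$ copies of the column $(\ell_k(c))_k$. By (1), the posterior $\bar\nu$ of the count vector is proportional to
$$\nu(n)=\mathrm{per}(n)\prod_ca_c(n_c),$$
and $\sum_n\nu(n)=K!\,P(y)$. Call $n$ and $n-e_i+e_j$ *adjacent* when $i\neq j$.

We use four published results. Write $\theta^n=\prod_c\theta_c^{n_c}$ and $n!=\prod_cn_c!$.

**(F1)** [4, Secs. 2 and 3] A polynomial $\sum_{|n|=K}b(n)\theta^n/n!$ with $b\ge0$ is *Lorentzian* if and only if its support is M-convex and every matrix $(b(m+e_i+e_j))_{i,j}$ with $|m|=K-2$ has at most one positive eigenvalue. Products of nonnegative linear forms are Lorentzian. The class is closed under limits, positive rescaling of variables, and polarization. Its members are strongly log-concave, and in particular log-concave on the positive orthant.

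**(F2)** [1, Thm. 1.1 and its proof] Suppose a distribution on $K$-element sets has a strongly log-concave generating polynomial. Consider the walk that deletes a uniform element and then adds an element, with probability proportional to the weight of the resulting set. This walk is reversible and has spectral gap at least $1/K$.

**(F3)** [10, Thm. 2.5] Let $\rho$ have a log-concave density on a convex body, partitioned into measurable sets $S_1,S_2,S_3$. Then $\rho(S_3)\ge d(S_1,S_2)\rho(S_1)\rho(S_2)$, where $d$ is the cross-ratio distance. In the interior of the simplex,
$$1+d(\theta,\theta')=\max_i(\theta_i/\theta_i')\,\max_j(\theta_j'/\theta_j).$$

**(F4)** [9] The permanent of a nonnegative rational matrix has a fully polynomial randomized approximation scheme. A permutation can be sampled in polynomial time with probability approximately proportional to its term in the permanent.

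**Lemma 3.** *For every set $A$ of count vectors with $\bar\nu(A)\le1/2$,*
$$\sum_{\substack{n\in A,\ n'\notin A\\ \text{adjacent}}}\min\{\bar\nu(n),\bar\nu(n')\}\ge\frac{\bar\nu(A)}{36K^2}.$$

*Proof.* We first show that $h(\theta)=\sum_n\nu(n)\theta^n/n!$ is Lorentzian. The polynomial
$$\sum_n\mathrm{per}(n)\,\theta^n/n!=\prod_k\sum_c\ell_k(c)\theta_c$$
is Lorentzian by (F1). Suppose the $a_c$ are positive. Multiplying the coefficients by $\prod_ca_c(n_c)$ preserves the support. It changes each matrix $B$ in (F1) into a positive multiple of $D(B-E)D$. Here $D$ is diagonal with entries $a_i(m_i+1)/a_i(m_i)$, and $E$ is diagonal and nonnegative by log-concavity. This cannot increase the number of positive eigenvalues. A general log-concave sequence is a limit of positive ones, obtained by attaching steep geometric tails. So $h$ is Lorentzian in all cases.

Now draw $n$ from $\bar\nu$, and draw $\theta$ from the Dirichlet distribution with parameters $n_c+1$. The joint density is proportional to $\nu(n)\theta^n/n!$. Hence the marginal $\rho$ of $\theta$ has a log-concave density, proportional to $h$, on the simplex. Put
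$$g(\theta)=P(n\in A\mid\theta),\qquad p=\bar\nu(A),\qquad v=\mathbb E_\rho[g(1-g)].$$

We bound $v$ from below. Let $S_1$ and $S_2$ be the interior points with $g\le1/3$ and $g\ge2/3$ respectively, and let $S_3$ be the rest. The odds $g/(1-g)$ at two points differ by a factor of at most $(1+d)^K$. Between $S_1$ and $S_2$ they differ by a factor of at least 4, so $d(S_1,S_2)\ge1/K$. We also have
$$p\le3v+\rho(S_2),\qquad 1-p\le3v+\rho(S_1),\qquad v\ge\tfrac29\rho(S_3).$$
Either $v\ge p/6$, or else $\rho(S_2)\ge p/2$ and $\rho(S_1)\ge1/4$. Using (F3) in the second case, we get $v\ge p/(36K)$ in both.

We next bound $v$ from above. Fix $\theta$ and make $K$ copies of each source. Spread the probability $P(n\mid\theta)$ uniformly over the sets containing $n_c$ copies of each source $c$. This operation is polarization, so (F1) and (F2) apply. The walk in (F2) moves only between equal or adjacent count vectors. By reversibility, its total stationary flow from $n$ to $n'$ is at most $\min\{P(n\mid\theta),P(n'\mid\theta)\}$. Applying the gap bound to the indicator of $A$ gives
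$$g(1-g)\le K\sum_{\substack{n\in A,\ n'\notin A\\ \text{adjacent}}}\min\{P(n\mid\theta),P(n'\mid\theta)\}.$$
Average over $\theta$, using that the mean of a minimum is at most the minimum of the means. Combining the two bounds on $v$ proves the lemma. ∎

*Proof of Theorem 2.* A count vector of positive weight can be found by a flow computation with lower and upper capacities, since each $a_c$ is supported on an interval. From it, run the lazy Metropolis chain that proposes $n-e_i+e_j$ for a uniform pair $(i,j)$.

By Lemma 3, this chain has conductance at least $1/(72K^2C^2)$. The logarithm of the least positive value of $\bar\nu$ is polynomially bounded in absolute value. So the chain comes within $\varepsilon/3$ of $\bar\nu$ in a polynomial number $T$ of steps [8].

We estimate each acceptance probability by (F4), with error and failure probability a small constant times $\varepsilon/T$. Proposals of weight zero are detected exactly by a matching test. Coupling with the exact chain shows that these estimates add at most $\varepsilon/3$ to the error. Given the final $n$, we use (F4) to sample an association within $\varepsilon/3$ of its conditional distribution.

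To estimate $P(y)$, use samples to find a value $j$ of $n_1$ with probability $\Omega(1/K)$, and estimate that probability to relative error $O(\varepsilon/C)$. Then set $a_1$ to zero away from $j$, which preserves log-concavity, and repeat for the other sources. This estimates $\bar\nu(n)$ for a single vector $n$. We estimate $\nu(n)$ by (F4), and use $P(y)=\nu(n)/(K!\,\bar\nu(n))$. ∎

## 5 Beyond linear reinforcement

Give every source the prior $a(n)\propto(n!)^{\beta-1}$ on $\{0,\dots,K\}$, so that $r(n)=(n+1)^\beta$.

**Theorem 3.** *Fix $\beta$. If $\beta\le1$, the Gibbs sampler, initialized as in Theorem 1, mixes in polynomial time for all sensors and evidence. If $\beta>1$, no randomized polynomial-time algorithm samples within total variation distance $1/2$ of $\pi$ for all sensors and evidence, unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* The first claim is Theorem 1 with $R=K^{|\beta|}$.

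For the second, put $\delta=\beta-1$. We reduce from exact cover by 3-sets [6], with $3q$ elements and $m\ge q$ triples whose union contains every element. Each triple is a source that reports a uniformly random one of its elements. The evidence contains each element $M=m^2$ times, so $K=3qM$.

Group associations by the table $(t_{ec})$ that counts the reports of element $e$ assigned to triple $c$. There are at most $(M+1)^{3m}$ tables. Up to a common factor, a table has total weight
$$\prod_c\frac{n_c!}{\prod_{e\in c}t_{ec}!}\,(n_c!)^\delta .$$
Let $B=3^K(3M/\mathrm e)^{\delta K}$ and $z_c=n_c/(3M)\in[0,1]$. The table of an exact cover has weight at least $B(3M+1)^{-2q}$. Each multinomial coefficient is at most $3^{n_c}$. Since $n!\le \mathrm e(n+1)(n/\mathrm e)^n$ and $z\ln z\le-z(1-z)$, every table has weight at most
$$B\,\bigl(\mathrm e(3M+1)\bigr)^{\delta m}\exp\Bigl(-3\delta M\sum_cz_c(1-z_c)\Bigr).$$
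So if an exact cover exists, the tables with $\sum_cz_c(1-z_c)\ge1/12$ have total probability at most $\exp(O(m\ln M)-\delta M/4)=o(1)$.

Every other table has $\sum_c\min\{z_c,1-z_c\}<1/6$. As $\sum_cz_c=q$, exactly $q$ triples have $z_c>1/2$, and each of these has $z_c>5/6$. Such a triple holds more than half of the reports of each of its elements. These $q$ triples are therefore disjoint, and form an exact cover. A sampler would thus find a cover, when one exists, with probability at least $1/2-o(1)$. ∎

## 6 The balls-and-urn model

We return to Example 2. Fix a rational $\mu>1$. There are $C$ equally likely colors, and the number $N$ of balls is Poisson with mean $\lambda=\mu C$, conditioned on $N\ge1$. The input gives the rational likelihood $\ell_k(c)$ of reading $k$ under each color $c$. A posterior sample specifies the number $M_c$ of balls of each color and the ball produced by each draw.

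**Theorem 4.** *Fix $0<\delta<1$, and let $C$ be sufficiently large.*

*(a) Suppose $K\le(1-\delta)\lambda/\ln\ln\lambda$. For every fixed $A$, the posterior can be sampled within total variation distance $\lambda^{-A}$ in polynomial time, for all sensors and all evidence of positive probability.*

*(b) Let $K=K(C)\ge(1+\delta)\lambda/\ln\ln\lambda$ be polynomially bounded and computable in time polynomial in $C$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples the posterior within total variation distance $1/2$ for all sensors and evidence.*

*Proof of (a).* Let $x_k$ be the true color of draw $k$. The posterior of $(M,x)$ is proportional to
$$N^{-K}\prod_k\ell_k(x_k)\prod_c\frac{\mu^{M_c}M_c^{n_c}}{M_c!}.$$
Introduce a variable $\gamma>0$ through the identity $N^{-K}=\int_0^\infty\gamma^{K-1}e^{-\gamma N}d\gamma/(K-1)!$. Let $T_n(t)=e^{-t}\sum_mt^mm^n/m!$ be the $n$th moment of the Poisson distribution with mean $t$. It is a polynomial of degree $n$ with nonnegative coefficients. Summing out $M$ shows that $(\gamma,x)$ has density proportional to

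$$\gamma^{K-1}\exp(\lambda e^{-\gamma})\prod_k\ell_k(x_k)\prod_cT_{n_c}(\mu e^{-\gamma}).\tag{7}$$

For fixed $\gamma$, this has the form (1) with $a_c(n)=T_n(t)/n!$ and $t=\mu e^{-\gamma}$.

Bender and Canfield [3] proved that if $1,b_1,b_2,\dots$ is log-concave, then so are the coefficients of $\exp(\sum_jb_jz^j/j)$. Take $b_j=t/(j-1)!$. The hypothesis holds for $t\ge1$, and the coefficients are $T_n(t)/n!$. So the sequences $a_c$ are log-concave whenever $\gamma\le\ln\mu$.

We show that $P(\gamma>\ln\mu\mid x,y)\le e^{-\Omega(\lambda)}$, uniformly in $x$. The conditional density of $\gamma$ is proportional to
$$D(\gamma)=\gamma^{K-1}\exp(\lambda e^{-\gamma})\prod_c\frac{T_{n_c}(\mu e^{-\gamma})}{T_{n_c}(\mu)}.$$
The product lies between $e^{-\gamma K}$ and 1. Since $K=o(\lambda)$,
$$\int_0^{K/\lambda}D\ \ge\ e^{\lambda-2K}\,\frac{(K/\lambda)^K}{K}=e^{\lambda-o(\lambda)}.$$
Put $\gamma_1=\max\{1,\ln\mu,\ln(2/\delta)\}$. The integral of $D$ over $[\ln\mu,\gamma_1]$ is at most $\gamma_1^Ke^{\lambda/\mu}=e^{\lambda/\mu+o(\lambda)}$.

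For the remaining range, let $1\le n\le K$. From $z^ne^{-z/2}\le(2n/e)^n$ we get
$$\gamma^nT_n(\mu e^{-\gamma})\le\sum_{m\ge1}\frac{\mu^m}{m!}(\gamma m)^ne^{-\gamma m}\le e^\mu(2n/e)^ne^{-\gamma/2}.$$
In the series for $T_n(\mu)$, keep only the term $m=\lceil n/\ln\lambda\rceil$. It has $m!\le\lambda^{m-1}\le e^n$, so $T_n(\mu)\ge e^{-\mu}(n/(e\ln\lambda))^n$. Hence for $\gamma\ge\gamma_1$,
$$D(\gamma)\le e^{\delta\lambda/2}\,(2e^{2\mu}\ln\lambda)^K\,e^{-\gamma/2}.$$
By the bound on $K$, the integral over this range is at most $e^{(1-\delta/2)\lambda+o(\lambda)}$. This proves the tail bound.

It remains to sample (7) on $0<\gamma\le\ln\mu$. Let $\varepsilon=\lambda^{-A-1}$. Divide this range into polynomially many intervals of length at most $\varepsilon/(\lambda+K)$. On each interval, freeze all factors except $\gamma^{K-1}$ at a point where $t$ is a rational of polynomial length. This changes the density by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$.

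Theorem 2 estimates the mass of each interval. Choose an interval according to these estimates, choose $\gamma$ in it with density proportional to $\gamma^{K-1}$, and sample $x$ by Theorem 2. Given $(\gamma,x)$, the $M_c$ are independent, with probabilities proportional to $t^mm^{n_c}/m!$. These decay geometrically beyond $m=K+2e\mu$, so they can be sampled after truncation. Finally, each draw $k$ is independently uniform among the balls of color $x_k$. The total error is $O(\varepsilon)+e^{-\Omega(\lambda)}\le\lambda^{-A}$. ∎

*Proof of (b).* It suffices to treat $K=\lceil(1+\delta)\lambda/\ln\ln\lambda\rceil$. Extra draws can be filled with a blank reading that every color produces with probability $1/2$.

We reduce from minimum set cover [6]. Take an instance with $d$ elements, $m$ nonempty sets and optimum $j^*\le d$. Choose $C\ge(d+m+1)^{10}$, sufficiently large and polynomial in $d+m$. Then $d\le\lambda^{1/10}$.

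Each set is a color that reports a uniformly random element of the set. Color 0 reports a special symbol, and the remaining colors report a symbol that is never observed. The evidence contains each element once and the special symbol $K'=K-d$ times.

Let $W(z,j)$ be the unnormalized posterior weight of having $z\ge1$ balls of color 0 and $j$ other balls. The colors present must cover all elements, so $W(z,j)=0$ for $j<j^*$. Moreover,
$$W(z,j)\le\frac{\mu^z}{z!}\frac{\lambda^j}{j!}\Bigl(\frac z{z+j}\Bigr)^{K'},\qquad W(z,j^*)\ge\frac{\mu^z}{z!}\Bigl(\frac z{z+j^*}\Bigr)^{K'}\bigl(d(z+j^*)\bigr)^{-d}.$$
The second bound uses one ball for each set of an optimal cover. At $z=\lceil\sqrt\lambda\rceil$ it shows that the total weight is at least $\exp(-\lambda^{2/3})$. We prove that $j=j^*$ with probability $1-o(1)$.

First let $z,j\le\lambda^{3/4}$ and $j>j^*$. Then
$$\frac{W(z,j)}{W(z,j^*)}\le\exp\Bigl((j+d)\ln\lambda-\frac{K'(j-j^*)}{2\lambda^{3/4}}\Bigr).$$
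Here $j+d\le(2d+1)(j-j^*)$ and $K'/(2\lambda^{3/4})\ge\lambda^{1/5}$. So these ratios sum over $j$ to $o(1)$, uniformly in $z$.

Put $\kappa=\ln\ln\lambda$. Every pair with $\max\{z,j\}>\lambda^{3/4}$ lies in one of four regions.

1. *$z>\lambda^{3/4}$ and $j\le z$.* Here $\lambda^j/j!\le(e\lambda^{1/4})^z$, so $W(z,j)\le(e^2\mu/\sqrt\lambda)^z$. The total weight is $\exp(-\Omega(\lambda^{3/4}))$.
2. *$z\ge3\lambda/\ln\lambda$.* The factors $\mu^z/z!$ sum to at most $e^{-(3-o(1))\lambda}$, and the factors $\lambda^j/j!$ sum to at most $e^\lambda$.
3. *$z<3\lambda/\ln\lambda$ and $j\ge\lambda/\kappa^2$.* Here $(z/(z+j))^{K'}\le(3\kappa^2/\ln\lambda)^{K'}=e^{-(1+\delta-o(1))\lambda}$. The total weight is at most $e^{-(\delta-o(1))\lambda}$.
4. *$z<j<\lambda/\kappa^2$.* Here $\lambda^j/j!\le(e\kappa^2)^{\lambda/\kappa^2}=e^{o(K)}$ and $(z/(z+j))^{K'}\le2^{-K'}$. The total weight is $e^{-\Omega(K)}$.

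Each total is $o(\exp(-\lambda^{2/3}))$. A posterior sample therefore displays a minimum cover with probability $1-o(1)$, and an approximate sampler finds one with probability at least $1/2-o(1)$. ∎

## 7 Related work

When each source emits at most one report, an association is a matching. Oh, Russell and Sastry [12] used the chain of Jerrum and Sinclair [8] to obtain polynomial bounds for single-scan tracking with clutter. Known counts give the permanent [9], which Theorem 2 uses as a subroutine. The recent approximation scheme for perfect matchings in general graphs [13] extends this line of work to nonbipartite structure and to prescribed degrees.

Chen and Gu [5] and He et al. [7] treat log-concave vertex weights on graphs of bounded degree. In our notation, their condition is that $n!\,a_c(n)$ is log-concave, so that reinforcement is nonincreasing. Our condition is weaker by the factor $n!$. This admits the attraction produced by geometric priors and by repeated draws of the same ball. We also need no degree bound.

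On the attractive side, Sontag and Roy [16] observed that Dirichlet parameters of at least 1 make the posterior of topic proportions log-concave, and hence efficiently samplable. They proved hardness for very small parameters. Their sampler works on the continuous proportions. We know of no earlier polynomial bound for collapsed Gibbs sampling in that setting with arbitrary components.

Several ideas in the proofs have precedents. Admissibility is a labeled form of the dually Lorentzian property of Ross, Süss and Wannerer [15], and Lemma 1 is an elementary version of closure properties from that theory and from [4]. Sec. 3.2 exposes coordinates in order and pays for the resulting flow with a conserved quadratic form having one positive eigenvalue. This device is adapted from our recollection of the preprint [14] on common bases of two matroids; no statement from that preprint is used. Trading factorials for continuous variables, as in Lemma 3, goes back at least to Barvinok's work on contingency tables [2].

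## 8 Conclusion

For finitely many independent sources of anonymous, conditionally independent reports, log-concavity of the count priors guarantees polynomial-time approximate inference. Nothing is assumed about sensor noise, separation of the sources, or typicality of the evidence. When reinforcement weights are positive and have polynomial range, the standard Gibbs sampler already achieves this. The condition is sharp within the power-law family. It also leads to a sharp worst-case threshold for the urn of [11], with equally likely colors and a fixed mean $\mu>1$ of balls per color.

The results have limits. They concern source models and the urn, not arbitrary CBNs. The polynomials are large, and we report no experiments. We do not show that every prior that fails log-concavity is hard. Two open cases matter for applications: urns with fewer than one expected ball per color, and two noisy lists drawn from one population with general log-concave class sizes.

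## References

[1] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *Proc. 51st STOC*, 2019.

[2] A. Barvinok. Enumerating contingency tables via random permanents. arXiv:math/0511596, 2005.

[3] E. A. Bender and E. R. Canfield. Log-concavity and related properties of the cycle index polynomials. *J. Combin. Theory A*, 74:57–70, 1996.

[4] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192:821–891, 2020.

[5] Z. Chen and Y. Gu. Fast sampling of b-matchings and b-edge covers. In *Proc. SODA*, 2024.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] K. He, Z. Li, G. Qiu, and C. Zhang. FPTAS for Holant problems with log-concave signatures. In *Proc. SODA*, 2025.

[8] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 18:1149–1178, 1989.

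[9] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51:671–697, 2004.

[10] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

[11] B. Milch, B. Marthi, D. Sontag, S. Russell, D. L. Ong, and A. Kolobov. Approximate inference for infinite contingent Bayesian networks. In *Proc. 10th AISTATS*, 2005.

[12] S. Oh, S. Russell, and S. Sastry. Markov chain Monte Carlo data association for multi-target tracking. *IEEE Trans. Automatic Control*, 54:481–497, 2009.

[13] OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, 2026.

[14] OpenAI. Approximate counting of common bases of two matroids. Preprint, 2026. Cited from memory.

[15] J. Ross, H. Süss, and T. Wannerer. Dually Lorentzian polynomials. Preprint, 2023.

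[16] D. Sontag and D. M. Roy. Complexity of inference in latent Dirichlet allocation. In *NIPS 24*, 2011.
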